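# Stable Allocation in Two-Stage Learning-to-Defer: Sharp Limits and Optimal Rejectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage Learning-to-Defer (L2D) system uses a rejector to send each query to a fixed model or to one of $J$ experts. Montreuil et al. (2025a) measure its robustness by a loss that gives the attacker one perturbation per agent. Their guarantees compare a trained rejector with the best one. We determine how good the best one can be, for Gaussian inputs and Euclidean attacks of radius $\gamma$. The answer depends on the *stable workloads* $q_j$, the probabilities that a query goes to agent $j$ under every attack. For two experts we characterize the attainable workloads exactly, at every radius, and show that linear rejectors are optimal. The underlying inequality extends the Gaussian double-bubble theorem of Milman and Neeman from perimeter to positive separation. For many experts we prove that $\sum_j\Phi(\Phi^{-1}(q_j)+\sqrt2\gamma)\le1$ is sufficient, and necessary up to $1+o(1)$ when all workloads are small. The standard isoperimetric bound has $\gamma$ in place of $\sqrt2\gamma$. Both results give sharp lower bounds on the adversarial deferral risk, whatever the training algorithm.

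## 1. Introduction

Learning-to-Defer lets a prediction system hand a query to an expert who is better placed to answer it (Madras et al., 2018; Mozannar & Sontag, 2020). In the *two-stage* setting the agents are frozen, and only the allocation rule is learned (Mao et al., 2023). The system is most useful when its agents have complementary skills, so that each of them should receive a share of the queries.

An attacker can interfere with this division of labor. Montreuil et al. (2025a) exhibit attacks that redirect queries, define an *adversarial true deferral loss*, and propose the algorithm SARD to reduce it. Their consistency bounds concern excess risk. They leave open how much risk remains for a perfectly trained rejector, and therefore how far any successor of SARD could go.

We study this remaining risk. Because their loss perturbs the input separately for each agent, it charges the full cost of the panel whenever the allocation can be changed at all, even between two equally good experts. A rejector earns credit only on $J+1$ sets that lie at distance at least $2\gamma$ from one another. The limits of robust deferral are thus set by how large several mutually separated sets can be. Concentration of measure treats these sets one at a time, and it stops being sharp as soon as there are two experts.

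For Gaussian inputs, our contributions are:

1. We find the exact region of attainable stable workloads for a model and two experts, at every radius and for unequal as well as equal workloads (Theorem 5.2). This gives the exact least adversarial deferral risk of three specialists (Corollary 5.3).
2. We characterize the region asymptotically for many experts, by an inequality in which the attack radius is multiplied by $\sqrt2$ (Theorem 5.6).
3. We determine, up to a factor $1+o(1)$, the largest fraction of queries that a load-balanced rejector can protect (Corollary 5.7). The previous upper bound is too large by a factor $\exp(\Theta(\sqrt{\log J}))$.

Each lower bound on the risk holds for all measurable rejectors and is matched by a construction.

## 2. Related Works

**Learning-to-Defer.** Consistent surrogates were developed by Mozannar & Sontag (2020) for joint training and by Mao et al. (2023) for the two-stage setting. Montreuil et al. (2025a) introduced the adversarial two-stage problem, and Montreuil et al. (2025b) treated its one-stage counterpart. Liu et al. (2026) attack the routing decisions of model cascades. These works supply attacks and training objectives, whereas we bound what training can achieve.

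**Adversarial Robustness.** Concentration of measure limits the robustness of every classifier (Fawzi et al., 2018; Mahloujifar et al., 2019). The closest bound is that of Fawzi et al., who apply Gaussian isoperimetry to each class separately. It appears below as inequality (4). For a fixed data distribution, García Trillos et al. (2023) express the optimal multiclass adversarial risk as a transport problem. Bounds for several separated sets are also available through Laplace eigenvalues (Chung et al., 1996; Gozlan & Herry, 2020), but they do not identify the Gaussian extremizers.

**Gaussian Partitions.** Milman & Neeman (2022) proved that simplicial partitions minimize Gaussian perimeter among partitions into at most $d+1$ cells of given measures. Their theorem describes the limit $\gamma\to0$ of our problem. For two cells, a perimeter inequality integrates to a sharp inequality at positive distance. We know of no such passage for three or more cells, and of no earlier sharp inequality for three separated Gaussian sets. The analogous extension to noise stability is false for unequal measures (Heilman et al., 2016).

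Our proofs borrow several ideas. Comparing an extremal configuration with a model through translations, Cauchy–Schwarz and a maximum principle follows Milman & Neeman (2022). Giving each set its own translation appears in Lawlor & Morgan (1994), Borell (2003) and Mirzakhani & Vondrák (2016). The new step is to let the three separations vary, which makes regularity theory unnecessary. For many experts we use the martingale approach to isoperimetry (Barthe & Maurey, 2000; Eldan, 2015) as a steering rule, in the spirit of Etesami et al. (2020), and we steer toward all sets with one Brownian motion. The constant $\sqrt2$ is that of Blichfeldt's (1929) packing argument. Combined with isoperimetry, his argument gives the leading exponent of Corollary 5.7 but loses a factor that grows with $J$.

## 3. Preliminaries

**Two-Stage Learning-to-Defer.** The agents are $\mathcal A=\{0,\dots,J\}$, where $0$ is the model. An input $x\in\mathbb R^d$ and costs $c_0,\dots,c_J\ge0$ are drawn from a distribution $\mathcal D$. We write $\tau_j=\sum_{i\ne j}c_i$. A rejector is a Borel function $r:\mathbb R^d\times\mathcal A\to\mathbb R$. It selects $r(x)=\arg\max_j r(x,j)$, with a fixed rule for ties.

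We call $\mathcal D$ a *specialist panel with accuracies* $\alpha$ if on each example exactly one agent has cost $0$, all others have cost $1$, and $\Pr[c_j=0]=\alpha_j$.

**Adversarial robustness.** Let $|\cdot|$ be the Euclidean norm and $\gamma>0$ the attack radius.

**Definition 3.1 (Adversarial True Deferral Loss; Montreuil et al., 2025a).**
$$\widetilde\ell_{\rm def}(r,x,c)=\sum_{j=0}^J\tau_j\sup_{|x'_j-x|\le\gamma}1_{r(x'_j)\ne j}+(1-J)\sum_{j=0}^Jc_j .$$
Its expectation is denoted by $\mathcal E_{\mathcal D}(r)$.

**Gaussian inputs.** Throughout, $x$ has the standard Gaussian law $\mu$, with density $\varphi$. Let $\Phi$ be the normal distribution function and $\overline\Phi=1-\Phi$. Put
$$T_s(q)=\Phi\big(\Phi^{-1}(q)+s\big),\qquad T_s(0)=0,\quad T_s(1)=1.$$
For a measurable set $B$ and $s>0$, let $B^s$ be its open $s$-neighborhood. The Gaussian isoperimetric inequality (Sudakov & Tsirelson, 1974; Borell, 1975) states that
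$$\mu(B^s)\ge T_s(\mu(B)).\tag{1}$$
The Neyman–Pearson lemma gives, for every vector $v$,
$$\mu(B+v)\le T_{|v|}(\mu(B)).\tag{2}$$
We write $\mathcal P$ for the set of probability vectors on $\mathcal A$.

## 4. Stable Workloads in L2D

**Motivation.** At most one supremum in Definition 3.1 can vanish. The loss therefore depends on the rejector only through the following sets.

**Definition 4.1 (Stable Workload).** The stable set of agent $j$ is
$$S_j(r)=\{x:\ r(x')=j\text{ whenever }|x'-x|\le\gamma\}.$$
Its stable workload is $q_j(r)=\mu(S_j(r))$.

**Lemma 4.2 (Loss Decomposition).** *Distinct stable sets are at distance at least $2\gamma$, and $\widetilde\ell_{\rm def}=\sum_jc_j-\sum_j\tau_j1_{x\in S_j(r)}$. For a specialist panel,*
$$\mathcal E_{\mathcal D}(r)=J-\sum_j\Big((J-1)\,q_j(r)+\Pr[x\in S_j(r),\,c_j=0]\Big).\tag{3}$$

The proof is in Appendix B.1. Since the neighborhoods $S_j(r)^\gamma$ are disjoint, (1) gives the standard bound
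$$\sum_jT_\gamma(q_j(r))\le1 .\tag{4}$$
For one expert, two half-spaces attain it.

**Simplex Rejectors.** For more experts, the natural candidates are the following linear rules.

**Definition 4.3 (Simplex Rejector).** Let $d\ge J$, and let $v_0,\dots,v_J\in\mathbb R^d$ form a regular simplex with center $0$ and edge length $2\gamma$. For $b\in\mathbb R^{J+1}$, set
$$r_b(x,j)=\langle v_j,x\rangle+b_j,\qquad Q_j(b)=q_j(r_b).$$

To describe these workloads, define for arbitrary points $v_j$ and weights $\lambda_j\ge0$ the *overlap*
$$G(\lambda,v)=\int\min_j\lambda_j\varphi(y+v_j)\,dy .$$

**Lemma 4.4 (Workloads of Simplex Rejectors).** *Let $v$ be as in Definition 4.3, and let $q$ have positive entries. There is $b$ such that $Q(b)=\theta q$, where*
$$\theta=\max_{\lambda\in\mathcal P}\frac{G(\lambda,v)}{\langle\lambda,q\rangle}.$$

The proof is in Appendix B.2. Simplex rejectors thus realize any prescribed proportions of stable work. It remains to decide whether another rejector can do better in the same proportions.

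## 5. Sharp Limits for Two-Stage Learning-to-Defer

### 5.1 Exact Limits for Two Experts

We begin with a geometric inequality. Only equal separations are needed for L2D, but the proof requires all triangles.

**Proposition 5.1 (Three Separated Sets).** *Let $v_0,v_1,v_2\in\mathbb R^2$ be non-collinear. Let $B_0,B_1,B_2\subset\mathbb R^d$ be measurable, with $\operatorname{dist}(B_j,B_k)\ge|v_j-v_k|$ for $j\neq k$. Then some $\lambda\in\mathcal P$ satisfies*
$$\sum_j\lambda_j\,\mu(B_j)\le G(\lambda,v).$$

The proof, in Appendix B.3, takes a worst counterexample and moves it in three ways: by a dilation, by a common translation, and by a separate translation of each set. The three optimality conditions are incompatible.

**Theorem 5.2 (Optimality of Simplex Rejectors).** *Let $J=2$, $d\ge2$ and $\gamma>0$. For every rejector $r$ with positive stable workloads, there is $b\in\mathbb R^3$ such that*
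$$q_j(r)\le Q_j(b)\qquad\text{for }j=0,1,2 .$$
*Moreover,*
$$\max_r\ \min_jq_j(r)=Q_0(0)=\frac1\pi\int_0^{\pi/3}\exp\Big(-\frac{\gamma^2}{2\sin^2\psi}\Big)\,d\psi .\tag{5}$$

See Appendix B.4 for the proof. Neither additional input dimensions nor nonlinear scores enlarge the attainable region. The value (5) decays as $e^{-(2/3+o(1))\gamma^2}$, whereas (4) only gives $e^{-(1/2+o(1))\gamma^2}$.

**Corollary 5.3 (Least Risk of Three Specialists).** *Let $J=2$ and $d\ge2$. Over all rejectors and all specialist panels with accuracies $\alpha$,*
$$\inf_{\mathcal D,\,r}\mathcal E_{\mathcal D}(r)=2-\sup_{b\in\mathbb R^3}\sum_{j=0}^2\Big(Q_j(b)+\min\{Q_j(b),\alpha_j\}\Big).$$

The proof is in Appendix B.5. When the correct agent is a function of $x$, the pointwise optimal loss is zero. With the agents frozen, the corollary is then a sharp lower bound on the minimizability gap of $\widetilde\ell_{\rm def}$ in the consistency theorem of Montreuil et al. (2025a), for the class of all measurable rejectors.

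**Remark 5.4.** Consider a partition into three cells of measures $p_j>0$, whose unstable set has measure $u(\gamma)\to0$ as $\gamma\to0$. The simplex rejectors supplied by Theorem 5.2 have cell measures tending to $p$, and their unstable sets have measure at most $u(\gamma)$. Dividing by $2\gamma$ recovers the Gaussian double-bubble inequality, with perimeter measured by Minkowski content.

### 5.2 Asymptotically Exact Limits for Many Experts

For large panels we use a second-moment inequality for separated sets.

**Lemma 5.5 (Many Separated Sets).** *Let $B_0,\dots,B_J\subset\mathbb R^d$ have positive measure and pairwise distances at least $2\gamma$. Let $R_j>0$ be such that $u_j=-\Phi^{-1}(\mu(B_j))-R_j>0$. Put*
$$\Pi=\sum_j\overline\Phi(u_j),\qquad\epsilon_{jk}=\frac{4\gamma^2-R_j^2-R_k^2}{2R_jR_k}.$$
*Then*
$$\Pi^2\le\Pi+\sum_{j\ne k}\exp\Big(-\frac{u_j^2+u_k^2}2-\epsilon_{jk}u_ju_k\Big).$$

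The proof is in Appendix B.6. It steers one Brownian path toward each $B_j$ with budget $R_j$, and this succeeds with probability $\overline\Phi(u_j)$. If the budgets are below $\sqrt2\gamma$, two attempts can both succeed only when their controls are negatively correlated. Such double successes are rare, so the success events are almost disjoint.

**Theorem 5.6 (Workload Region for Many Experts).** *Let $\gamma>0$.*

*(i) Suppose that $d\ge J$ and that a positive vector $q$ satisfies $\sum_jT_{\sqrt2\gamma}(q_j)\le1$. Then some simplex rejector has $Q_j(b)\ge q_j$ for all $j$.*

*(ii) There are $C,\delta_0>0$, depending only on $\gamma$, with the following property. For all $J$ and $d$, every rejector with $\max_jq_j(r)\le\delta\le\delta_0$ satisfies*
$$\sum_jT_{\sqrt2\gamma}(q_j(r))\le1+C\,\frac{\log\log(1/\delta)}{\sqrt{\log(1/\delta)}} .$$

See Appendix B.7 for the proof. Part (i) shows that neither the radius $\sqrt2\gamma$ nor the leading constant $1$ in part (ii) can be improved. Some smallness assumption is needed, since two symmetric half-spaces give the sum $2\Phi((\sqrt2-1)\gamma)>1$.

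Call a rejector *balanced* if each agent receives a clean query with probability $1/(J+1)$.

**Corollary 5.7 (Least Risk of Balanced Deferral).** *Fix $\gamma>0$, let $d\ge J$, and put $a=-\Phi^{-1}(1/(J+1))\sim\sqrt{2\log J}$. As $J\to\infty$,*
$$\Sigma_J:=\sup_{r\text{ balanced}}\sum_jq_j(r)=(1+o(1))\exp\Big(-\sqrt2\,\gamma a-(\sqrt2-1)\gamma^2\Big).$$
*The upper bound holds in every dimension. Over balanced rejectors and specialist panels with equal accuracies, $\inf\mathcal E_{\mathcal D}(r)=J(1-\Sigma_J)$.*

The proof is in Appendix B.8. Applying isoperimetry to one agent at a time gives only $\Sigma_J\le(1+o(1))\exp(-\gamma a-\gamma^2/2)$.

### 5.3 Other Inputs and Attacks

For $p\ge2$, the $\ell_p$ ball of radius $\gamma$ contains the Euclidean one, so our upper bounds on workloads also hold for $\ell_p$ attacks. If the input is an $L$-Lipschitz image of a Gaussian vector, as in the generative setting of Fawzi et al. (2018), they hold with $\gamma/L$ in place of $\gamma$. To see this, compose the rejector with the generator. We claim sharpness only for Gaussian inputs and Euclidean attacks.

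## 6. Conclusion

Perturbing the input once per agent turns robust deferral into a packing problem for separated sets. For Gaussian inputs we solved this problem exactly with two experts and asymptotically with many. We conjecture that the first assertion of Theorem 5.2 holds for every $J$, but we have not proved it for any fixed $J\ge3$. The obstacle is the treatment of degenerate simplices: a degenerate triangle is covered by (1), whereas a flat tetrahedron is not.

## Impact Statement

This work is theoretical. Its bounds may help designers separate the vulnerability that better training can remove from the vulnerability caused by dividing work among several agents.

## Appendix A. Notation and Preliminaries for the Appendices

**The overlap.** The function $G(\lambda,v)$ is jointly continuous. It is concave and homogeneous of degree one in $\lambda$, and it vanishes exactly when some $\lambda_j=0$. It is unchanged by rigid motions of $v$ and by adding unused coordinates. It therefore depends on $v$ only through the distances $w_{jk}=|v_j-v_k|$, and we also write $G(\lambda,w)$.

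Let the $v_j$ be distinct and $\lambda>0$, and put $b_j=|v_j|^2/2-\log\lambda_j$. The minimum defining $G$ is attained by index $j$ on
$$E_j=\{y:\langle v_j,y\rangle+b_j\ge\langle v_k,y\rangle+b_k\text{ for all }k\}.$$
Ties have measure zero, so differentiation under the integral gives
$$\partial_{\lambda_j}G=\mu(E_j+v_j),\qquad\nabla_{v_j}G=\lambda_j\int_{E_j}\nabla\varphi(y+v_j)\,dy.\tag{6}$$

**Three points.** Let $\mathcal W$ be the open cone of triples $w$ satisfying the strict triangle inequalities. For $w\in\mathcal W$ and $\lambda>0$, the cells $E_j\subset\mathbb R^2$ are three sectors with a common apex, and any two share a ray. Define the line integrals
$$A_{jk}=A_{kj}=\int_{E_j\cap E_k}\lambda_j\varphi(y+v_j)\,d\ell(y)>0 .$$

**Lemma A.1 (Derivatives of the Overlap).** *For three points, $G$ is smooth on $(0,\infty)^3\times\mathcal W$. For all $\xi\in\mathbb R^3$,*
$$\partial_{w_{jk}}G=-A_{jk},\qquad\sum_{j,k}\lambda_j\lambda_k\,\xi_j\xi_k\,\partial_{\lambda_j}\partial_{\lambda_k}G=-\sum_{j<k}\frac{A_{jk}}{w_{jk}}(\xi_j-\xi_k)^2.\tag{7}$$

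*Proof.* We can choose $v$ to depend smoothly on $w$. Each $E_j+v_j$ is then the image of a quadrant under an invertible affine map that depends smoothly on $(\lambda,w)$. Hence $G=\sum_j\lambda_j\mu(E_j+v_j)$ is smooth.

The outer normal of $E_j$ along $E_j\cap E_k$ is $(v_k-v_j)/w_{jk}$. By (6) and the divergence theorem,
$$\nabla_{v_j}G=-\sum_{k\ne j}A_{jk}\frac{v_j-v_k}{w_{jk}}.$$
The chain rule gives the same sum with $\partial_{w_{jk}}G$ in place of $-A_{jk}$. The two vectors $v_j-v_k$ are linearly independent, so the first identity follows.

Increasing $\log\lambda_k$ moves the side $E_j\cap E_k$ of $E_j$ outward at speed $1/w_{jk}$. By (6), $\lambda_j\lambda_k\partial_{\lambda_j}\partial_{\lambda_k}G=A_{jk}/w_{jk}$ for $j\ne k$. Homogeneity gives $\sum_k\lambda_k\partial_{\lambda_j}\partial_{\lambda_k}G=0$. This determines the diagonal terms and yields the second identity. ∎

**Gaussian tails.** For $t>0$ and $s\ge0$ we use the standard estimates
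$$t\le\frac{\varphi(t)}{\overline\Phi(t)}\le t+\frac1t,\qquad\overline\Phi(t+s)\le e^{-ts-s^2/2}\,\overline\Phi(t).\tag{8}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 4.2

The complement of $S_j(r)$ is a projection of a Borel set, so $S_j(r)$ is Lebesgue measurable. Suppose that $x\in S_j(r)$ and $x'\in S_k(r)$ satisfy $|x-x'|\le2\gamma$. Their midpoint is sent to both $j$ and $k$, so $j=k$.

The $j$-th supremum in Definition 3.1 equals $1-1_{x\in S_j(r)}$, and $\sum_j\tau_j=J\sum_jc_j$. This gives the decomposition. For a specialist panel, $\sum_jc_j=J$ and $\tau_j=J-1+1_{c_j=0}$, which gives (3). ∎

### B.2 Proof of Lemma 4.4

Up to a null set, $x\in S_j(r_b)$ exactly when
$$r_b(x,j)-r_b(x,k)\ge\gamma|v_j-v_k|=2\gamma^2\quad\text{for all }k\ne j.$$
The $v_j$ have equal norms, so $\langle v_j,v_j-v_k\rangle=2\gamma^2$. The condition therefore says that $x-v_j\in E_j$. With $b$ and $\lambda$ related as in Appendix A, (6) gives
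$$Q_j(b)=\mu(E_j+v_j)=\partial_{\lambda_j}G(\lambda,v).\tag{9}$$

Maximize $G$ over the compact set $\{\lambda\ge0:\langle\lambda,q\rangle=1\}$. By homogeneity the maximum is $\theta$. It is attained at a positive $\lambda$, because $G$ vanishes at the other points. There $\nabla_\lambda G$ is a multiple of $q$. Euler's identity $\langle\lambda,\nabla_\lambda G\rangle=G$ shows that the multiple is $\theta$. ∎

### B.3 Proof of Proposition 5.1

For $q\in\mathbb R^3$ and $w\in\overline{\mathcal W}$, define
$$H(q,w)=\min_{\lambda\in\mathcal P}\big[\langle\lambda,q\rangle-G(\lambda,w)\big].$$
This function is continuous, nondecreasing in each $q_j$, and at most $\min_jq_j$.

Fix $d$ and $\kappa>1$. Call $(B,w)$ *admissible* if $w\in\mathcal W$ and $B=(B_0,B_1,B_2)$ consists of closed subsets of $\mathbb R^d$ with $\operatorname{dist}(B_j,B_k)\ge\kappa w_{jk}$. Write $\mu(B)$ for the vector of their measures. Let $\varepsilon$ be the supremum of $H(\mu(B),w)$ over admissible pairs.

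It suffices to prove that $\varepsilon\le0$. Indeed, the closures of the sets in the proposition are admissible with the side lengths $|v_j-v_k|/\kappa$, and we can let $\kappa\downarrow1$. Suppose therefore that $\varepsilon>0$.

**Step 1: a limiting configuration.** Take a maximizing sequence $(B^n,w^n)$. Eventually every $B_j^n$ has measure at least $\varepsilon/2$. All these sets then meet a fixed ball, so $w^n$ is bounded. Pass to a subsequence along which $w^n\to w$ and $\mu(B^n)\to\bar q$. By the Arzelà–Ascoli theorem we may also assume that each function $\operatorname{dist}(\cdot,B_j^n)$ converges locally uniformly. Let $B_j$ be the zero set of its limit.

The sets $B_j$ are closed, and the triangle inequality gives $\operatorname{dist}(B_j,B_k)\ge\kappa w_{jk}$. Since $\limsup_n1_{B_j^n}\le1_{B_j}$, Fatou's lemma gives $\mu(B_j)\ge\bar q_j$. We also have $H(\bar q,w)=\varepsilon$, $\bar q_j\ge\varepsilon$ and $\sum_j\bar q_j\le1$.

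**Step 2: the limiting triangle is not degenerate.** Otherwise, after relabeling, $w_{02}=w_{01}+w_{12}$, where some terms may be zero. Put
$$s_0^n=\tfrac12(w_{01}^n+w_{02}^n-w_{12}^n),\qquad s_2^n=\tfrac12(w_{12}^n+w_{02}^n-w_{01}^n).$$
These numbers are positive, their sum is $w_{02}^n$, and they are at most $w_{01}^n$ and $w_{12}^n$ respectively. Hence the $s_0^n$-neighborhood of $B_0^n$, the set $B_1^n$, and the $s_2^n$-neighborhood of $B_2^n$ are disjoint. Since $s_0^n\to w_{01}$ and $s_2^n\to w_{12}$, inequality (1) gives in the limit
$$T_{w_{01}}(\bar q_0)+\bar q_1+T_{w_{12}}(\bar q_2)\le1.$$
Set $y_0=\Phi^{-1}(\bar q_0)+w_{01}$ and $y_2=-\Phi^{-1}(\bar q_2)-w_{12}$. The inequality reads $\bar q_1\le\Phi(y_2)-\Phi(y_0)$, so $y_0<y_2$.

Realize $w$ on the line by $v=(-w_{01},0,w_{12})$. Choose a positive $\lambda\in\mathcal P$ with
$$\lambda_0\varphi(y_0-w_{01})=\lambda_1\varphi(y_0),\qquad\lambda_2\varphi(y_2+w_{12})=\lambda_1\varphi(y_2).$$
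Gaussian likelihood ratios are monotone. The minimum defining $G$ is therefore attained by index $0$ on $(-\infty,y_0]$, by index $1$ on $[y_0,y_2]$, and by index $2$ on $[y_2,\infty)$. Thus
$$G(\lambda,w)=\lambda_0\bar q_0+\lambda_1\big(\Phi(y_2)-\Phi(y_0)\big)+\lambda_2\bar q_2\ge\langle\lambda,\bar q\rangle .$$
This contradicts $H(\bar q,w)>0$.

So $w\in\mathcal W$ and $(B,w)$ is admissible. Put $q=\mu(B)$. By monotonicity $H(q,w)\ge\varepsilon$, so $(B,w)$ attains the supremum.

**Step 3: $H$ is smooth near $(q,w)$.** We first show that the minimum defining $H(q,w)$ is not attained on the boundary of $\mathcal P$. There $G=0$, so it is enough to prove that $H(q,w)<\min_jq_j$. Suppose that $q_0$ is the smallest entry.

Put $y_2=-\Phi^{-1}(q_2)-w_{12}$. By (1), $q_1\le\Phi(y_2)$. Choose positive $\lambda_1,\lambda_2$ with sum one and $\lambda_2\varphi(y_2+w_{12})=\lambda_1\varphi(y_2)$. As in Step 2,
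$$\int\min_{j\in\{1,2\}}\lambda_j\varphi(y+v_j)\,dy=\lambda_1\Phi(y_2)+\lambda_2q_2\ge\lambda_1q_1+\lambda_2q_2 .$$
Let $\lambda^t=(1-t,t\lambda_1,t\lambda_2)$. By monotone convergence, $G(\lambda^t,w)/t$ tends to this integral as $t\downarrow0$. Hence $H(q,w)\le(1-t)q_0+o(t)$, which is less than $q_0$ for small $t$.

From now on $\lambda$ denotes a minimizer for $(q,w)$. We have shown that it is positive. By (7), the Hessian of $-G$ in $\lambda$ is positive semidefinite, with kernel spanned by $\lambda$. It is therefore positive definite on the tangent space of $\mathcal P$. The implicit function theorem and convexity show that the minimizer is unique and depends smoothly on $(q,w)$ nearby. So $H$ is smooth there, with
$$\partial_{q_j}H=\lambda_j,\qquad\partial_{w_{jk}}H=A_{jk}.$$

**Step 4: three variations.** For $z\in\mathbb R^d$, let $q_j(z)=\mu(B_j+z)$, which is a smooth function of $z$. Let $\lambda(z)$ be the minimizer for $(q(z),w)$. All derivatives in $z$ below are taken at $0$. Define
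$$h_j=-\nabla\log\lambda_j\in\mathbb R^d,\qquad L=\sum_{j<k}A_{jk}w_{jk}>0,\qquad M=\sum_{j<k}\frac{A_{jk}}{w_{jk}}|h_j-h_k|^2 .$$

Optimality of $\lambda(z)$ means that $q_j(z)-\partial_{\lambda_j}G(\lambda(z),w)$ does not depend on $j$. Differentiate this expression in $z$, take the inner product with $\nabla\lambda_j$, and sum over $j$. The result is zero, because $\sum_j\nabla\lambda_j=0$. Applying (7) in each coordinate gives
$$\sum_j\langle\nabla\lambda_j,\nabla q_j\rangle=-M,\qquad\text{that is,}\qquad\sum_j\lambda_j\langle h_j,\nabla q_j\rangle=M.\tag{10}$$

*Dilation.* The pair $(sB,sw)$ is admissible for every $s>0$, and
$$\frac{d}{ds}\mu(sB_j)\Big|_{s=1}=\int_{B_j}(d-|y|^2)\varphi(y)\,dy=-\Delta q_j .$$
The derivative of $H$ along this family vanishes at $s=1$. Therefore $\sum_j\lambda_j\Delta q_j=L$.

*Common translation.* The function $z\mapsto H(q(z),w)$ has a maximum at $0$, and its gradient is $\sum_j\lambda_j(z)\nabla q_j(z)$. Its Laplacian at $0$ is nonpositive. By (10),
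$$0\ge\sum_j\lambda_j\Delta q_j+\sum_j\langle\nabla\lambda_j,\nabla q_j\rangle=L-M.$$

*Separate translations.* For small $t\ge0$, the sets $B_j+th_j$ are admissible with side lengths $w_{jk}-t|h_j-h_k|/\kappa$, because $\mathcal W$ is open. The right derivative of $H$ at $t=0$ is nonpositive. By (10) and Cauchy–Schwarz,
$$M\le\frac1\kappa\sum_{j<k}A_{jk}|h_j-h_k|\le\frac1\kappa\sqrt{LM}.$$

Together these give $0<L\le M\le L/\kappa^2$, which is impossible. ∎

### B.4 Proof of Theorem 5.2

Apply Proposition 5.1 to the stable sets of $r$ and the equilateral triangle of side $2\gamma$. It gives $\lambda\in\mathcal P$ with $\langle\lambda,q(r)\rangle\le G(\lambda,v)$. Hence $\theta\ge1$ in Lemma 4.4, which proves the first assertion.

By concavity and symmetry, $G(\cdot,v)$ is maximal on $\mathcal P$ at the uniform vector. By (9), its value there is $Q_0(0)$. So $\min_jq_j(r)\le Q_0(0)$, with equality for $b=0$.

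For $b=0$, a stable set is a planar wedge of half-angle $\pi/3$. Its axis points away from the origin, and its boundary lines are at distance $\gamma$ from the origin. A ray from the origin at angle $\pi/3-\psi$ to the axis, with $0<\psi\le\pi/3$, enters the wedge at radius $\gamma/\sin\psi$. Integration in polar coordinates gives (5). ∎

### B.5 Proof of Corollary 5.3

By (3),
$$\mathcal E_{\mathcal D}(r)\ge2-\sum_j\big(q_j(r)+\min\{q_j(r),\alpha_j\}\big).$$
Fix $\eta>0$. Replace each stable set of positive measure by a compact subset of positive measure, losing at most $\eta$. Replace each null stable set by a ball far from the other two sets. Proposition 5.1 and Lemma 4.4 give $b$ with $Q_j(b)\ge q_j(r)-\eta$ for all $j$. Letting $\eta\to0$ proves the lower bound.

Conversely, fix $b$ and choose a Borel subset of each $S_j(r_b)$ with measure $\min\{Q_j(b),\alpha_j\}$. Since $\mu$ has no atoms, these subsets extend to a partition with measures $\alpha_j$. Let agent $j$ be correct exactly on the $j$-th cell. The displayed inequality is then an equality for $r_b$. ∎

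### B.6 Proof of Lemma 5.5

By inner regularity and continuity, we may assume that the $B_j$ are compact. For small $\eta>0$, choose smooth functions $f_j:\mathbb R^d\to[\eta,1-\eta]$ that equal $1-\eta$ on $B_j$ and $\eta$ outside $B_j^\eta$. Then
$$u_j^\eta:=-\Phi^{-1}\Big(\int f_j\,d\mu\Big)-R_j\longrightarrow u_j\quad\text{as }\eta\to0.$$
We take $\eta<\gamma$ small enough that every $u_j^\eta$ is positive.

**Step 1: steering toward one set.** Let $(W_t)_{t\le1}$ be a standard Brownian motion in $\mathbb R^d$, and put
$$U_j(t,x)=\Phi^{-1}\big(\mathbb Ef_j(x+W_{1-t})\big).$$
This function is smooth with bounded derivatives. The heat equation gives
$$\partial_tU_j+\tfrac12\Delta U_j=\tfrac12U_j|\nabla U_j|^2.$$
Using the same $W$ for every $j$, solve
$$dX^j_t=dW_t+R_j\sigma^j_t\,dt,\qquad dV^j_t=-\tfrac12V^j_t\,|\nabla U_j(t,X^j_t)|^2\,dt,\qquad\sigma^j_t=V^j_t\,\nabla U_j(t,X^j_t),$$
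with $X^j_0=0$ and $V^j_0=1$. The coefficients are locally Lipschitz with linear growth, so there is a strong solution. It satisfies $0<V^j_t\le1$, the control $\sigma^j$ is bounded, and
$$\int_0^1|\sigma^j_t|^2dt=1-(V^j_1)^2.\tag{11}$$
Itô's formula gives
$$d\big(V^j_t\,U_j(t,X^j_t)\big)=\langle\sigma^j_t,dW_t\rangle+R_j|\sigma^j_t|^2dt .$$

Let $\xi_0,\dots,\xi_J$ be independent standard normal variables, independent of $W$. Put
$$Z_j=\int_0^1\langle\sigma^j_t,dW_t\rangle+V^j_1\xi_j.$$
Integrating the Itô identity and using (11), we obtain
$$Z_j-u_j^\eta=V^j_1\Big(\Phi^{-1}\big(f_j(X^j_1)\big)+R_jV^j_1+\xi_j\Big).\tag{12}$$

**Step 2: single successes.** For $j\ne k$, let $\varrho_{jk}=\int_0^1\langle\sigma^j_t,\sigma^k_t\rangle\,dt$. For all real $s,s'$,
$$\mathbb E\exp\Big(sZ_j+s'Z_k-\frac{s^2+s'^2}2-ss'\varrho_{jk}\Big)=1.\tag{13}$$
To see this, integrate out $\xi_j$ and $\xi_k$ and apply (11). What remains is the exponential martingale of the bounded control $s\sigma^j+s'\sigma^k$. Taking $s'=0$ shows that $Z_j$ is standard normal.

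Define the events
$$F_j=\{Z_j\ge u_j^\eta\}\cap\{X^j_1\in B_j^\eta\}.$$
If $Z_j\ge u_j^\eta$ and $X^j_1\notin B_j^\eta$, then (12) forces $\xi_j\ge-\Phi^{-1}(\eta)-R_j$. This has probability $T_{R_j}(\eta)$, which tends to zero. Hence $\Pr[F_j]\to\overline\Phi(u_j)$ as $\eta\to0$.

**Step 3: double successes.** On $F_j\cap F_k$, Cauchy–Schwarz and (11) give
$$(2\gamma-2\eta)^2\le|X^j_1-X^k_1|^2\le\int_0^1|R_j\sigma^j_t-R_k\sigma^k_t|^2dt\le R_j^2+R_k^2-2R_jR_k\varrho_{jk}.$$
On this event, therefore, $\varrho_{jk}\le-\epsilon_{jk}+O(\eta)$ with a deterministic error term. Apply Markov's inequality to (13) with $s=u_j^\eta$ and $s'=u_k^\eta$. It yields
$$\limsup_{\eta\to0}\Pr[F_j\cap F_k]\le\exp\Big(-\frac{u_j^2+u_k^2}2-\epsilon_{jk}u_ju_k\Big).$$

Finally, $N=\sum_j1_{F_j}$ satisfies
$$(\mathbb EN)^2\le\mathbb EN^2=\mathbb EN+\sum_{j\ne k}\Pr[F_j\cap F_k].$$
Letting $\eta\to0$ proves the lemma. ∎

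### B.7 Proof of Theorem 5.6

Put $R=\sqrt2\gamma$.

**Part (i).** By Lemma 4.4, there is $b$ with $Q(b)=\theta q$. The vertices of the simplex have norm $\gamma\sqrt{2J/(J+1)}<R$. By (9) and (2),
$$1=\sum_j\mu(E_j)\le\sum_jT_R(\theta q_j).$$
Since $T_R$ is strictly increasing and $\sum_jT_R(q_j)\le1$, we get $\theta\ge1$.

**Part (ii).** Discard the agents with zero workload. If at most one remains, the claim is trivial. Otherwise put
$$t=-\Phi^{-1}(\delta)-R,\qquad t_j=-\Phi^{-1}(q_j(r))-R\ge t,\qquad p_j=\overline\Phi(t_j).$$
We must bound $\Lambda=\sum_jp_j$. Choose $\delta_0$ so that $t\ge\max\{3,R\}$. Apply Lemma 5.5 to the stable sets with
$$\epsilon_j=\frac{2\log t_j}{t_j^2},\qquad R_j=(1-\epsilon_j)R,\qquad u_j=t_j+R\epsilon_j .$$

We first compare $\Pi$ with $\Lambda$. Since $R\epsilon_j<1$, estimate (8) shows that $\varphi/\overline\Phi\le2t_j$ on $[t_j,u_j]$. Hence $\overline\Phi(u_j)\ge e^{-2t_jR\epsilon_j}p_j$, and
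$$\Pi\ge e^{-\zeta}\Lambda,\qquad\text{where }\zeta=\frac{4R\log t}{t}.$$

We next bound the pair terms. We have
$$\epsilon_{jk}=\frac{\epsilon_j(2-\epsilon_j)+\epsilon_k(2-\epsilon_k)}{2(1-\epsilon_j)(1-\epsilon_k)}\ge\epsilon_j+\epsilon_k .$$
Suppose without loss of generality that $t_k=zt_j$ with $z\ge1$. Since $\log t_j\ge1$,
$$(\epsilon_j+\epsilon_k)t_jt_k-2\log(t_jt_k)=\frac{2(z-1)}z\big((z-1)\log t_j-\log z\big)\ge0 .$$
Also $u_j\ge t_j$, and (8) gives $e^{-t_j^2/2}\le3t_jp_j$. Each pair term in Lemma 5.5 is thus at most
$$\frac{e^{-t_j^2/2}\,e^{-t_k^2/2}}{(t_jt_k)^2}\le\frac{9p_jp_k}{t^2}.$$

The lemma gives $\Pi^2\le\Pi+9\Lambda^2/t^2$. Dividing by $\Pi$ and using $\Pi\ge e^{-\zeta}\Lambda$ on both sides, we obtain
$$\Lambda\big(e^{-\zeta}-9e^{\zeta}t^{-2}\big)\le1 .$$
For $\delta_0$ small enough this implies $\Lambda\le1+O(\log t/t)$, with a constant depending only on $\gamma$. The claim follows because $t\sim\sqrt{2\log(1/\delta)}$. ∎

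### B.8 Proof of Corollary 5.7

Put $R=\sqrt2\gamma$ and $t_*=a+\gamma-R$. Note that
$$t_*R+R^2/2=\sqrt2\,\gamma a+(\sqrt2-1)\gamma^2.$$

**Upper bound.** A balanced rejector sends all of $S_j(r)^\gamma$ to agent $j$, so this set has measure at most $\overline\Phi(a)$. By (1), $q_j(r)\le\overline\Phi(a+\gamma)$. Every positive workload can thus be written as $\overline\Phi(t_j+R)$ with $t_j\ge t_*$. By (8) and Theorem 5.6(ii),
$$\sum_jq_j(r)\le e^{-t_*R-R^2/2}\sum_j\overline\Phi(t_j)\le(1+o(1))\,e^{-t_*R-R^2/2}.$$

**Lower bound.** Let $t=t_*+a^{-1/2}$ and $n=\lfloor1/\overline\Phi(t)\rfloor$. Since $a-t\to(\sqrt2-1)\gamma>0$, we have $n\le J\le d$ for large $J$. For $1\le j\le n$, let $m_j(x)=\max_{k\le n,\,k\ne j}x_k$, and define
$$D_j=\{x_j>m_j(x)+R\},\qquad D_j'=D_j\cap\{x_j\ge a+\gamma\},\qquad C_j=\{x_j>m_j(x),\ x_j\ge a\}.$$

The sets $C_j$ are disjoint, and each has measure at most $1/(J+1)$. Extend them to a Borel partition into $J+1$ cells of equal measure, and let $r$ select the cell containing the input. This rejector is balanced. A perturbation of norm at most $\gamma$ changes a coordinate by at most $\gamma$ and a difference of two coordinates by at most $R$. Hence $D_j'\subset S_j(r)$.

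The set $D_j$ is a translate of $\{x_j>m_j(x)\}$ by a vector of norm $R$. The latter set has measure $1/n\ge\overline\Phi(t)$, so (2) gives $\mu(D_j)\ge\overline\Phi(t+R)$. On $D_j\setminus D_j'$ we have $m_j(x)<t_*$. By (8), for large $J$,
$$\mu(D_j\setminus D_j')\le\exp\big(-(n-1)\overline\Phi(t_*)\big)\le\exp\big(-e^{\sqrt a/2}\big)=o\big(\overline\Phi(t+R)\big).$$
Using (8) once more,
$$\sum_jq_j(r)\ge(1-o(1))\frac{\overline\Phi(t+R)}{\overline\Phi(t)}=(1-o(1))\,e^{-t_*R-R^2/2}.$$

**Risk.** By (3), $\mathcal E_{\mathcal D}(r)\ge J\big(1-\sum_jq_j(r)\big)$. Equality holds when each agent is correct exactly on the inputs that $r$ sends to it. For a balanced rejector, this is a specialist panel with equal accuracies. ∎
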